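# Low-Degree Limits on Robust Low-Rank Matrix Completion Against Elliptical Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Student's t loss has been recommended for matrix completion under dense elliptical outliers. This paper asks how many observations another method could save. We consider $n\times n$ matrices of rank at most $r$ with entries in $[-1,1]$, uniform sampling, and i.i.d. Gaussian scale-mixture noise of known law, to which we attach an explicit number $S$. Our main results are i) a lower bound: for fixed $r\ge3$, a fixed bounded noise density and large $n$, no estimator of coordinate degree $o(n^{1/12})$ has worst-case mean squared error below $1/4$ with $cr/S$ observations per row; ii) a polynomial-time estimator, built on a sum of Student's t losses, that does so with $Cr/S$ observations per row, while a single such loss costs at most a further factor of order $\log(6/S)$; and iii) noise laws for which low-degree estimators need, up to a logarithm, the $4/3$ power of the sample size per parameter that suffices for exhaustive search. The constants $c$ and $C$ are universal.**

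***Index Terms*—Matrix completion, elliptical outliers, robust loss functions, low-degree lower bound.**

## I. Introduction

A DATA matrix is often incomplete, and its observed entries are often of very unequal quality. Zhao, Babu, and Palomar [1] study this situation through the model

$$\widetilde{\mathbf M}=\boldsymbol\Omega\odot(\mathbf M+\mathbf N),\qquad \mathbf N_{ij}=\sqrt{\tau_{ij}}\,\mathbf U_{ij},\tag{1}$$

where $\mathbf M$ has low rank, $\boldsymbol\Omega$ marks the observed entries, $\mathbf U_{ij}$ is standard Gaussian, and the variances $\tau_{ij}$ are random and hidden. For these dense elliptical outliers they recommend the Student's t loss $\log(1+x^2/\nu)$. They prove that their algorithm approaches stationary solutions, and they support the choice of loss by simulations.

Our objective is to determine how much room this recommendation leaves for improvement. Exhaustive search can beat our guarantee for the Student's t loss by a power. For bounded noise densities and fixed rank at least three, low-degree estimators can beat it by at most a logarithm.

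### A. Related Work

Error bounds for convex robust losses were given in [2], [3]. The Huber estimator of [3] is optimal in the worst case over symmetric noise, which does not settle the question for a given law. For a fixed smooth law and vanishing signal entries, the threshold of spiked matrix models is governed by the Fisher information [4], [5]. Our entries do not vanish, and the noise may have structure at much finer scales. In location estimation, the same issue leads to smoothed Fisher information [6], whose role is played here by $S$.

The closest result on hidden variances is due to Compton and Schramm [7]. They study heteroskedastic linear regression and support a computational threshold by a statistical query lower bound. Their threshold, about $d^{3/4}n^{1/4}$ accurate samples out of $n$ in dimension $d$, corresponds to the same exponent $4/3$ as ours. A related bound for oblivious contamination is in [8]. These barriers need a growing dimension, since regression in fixed dimension can be solved by grid search. They therefore give no barrier for completion at fixed rank.

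Our lower bound uses the cumulant method of Schramm and Wein [9]. From Sohn and Wein [10] we take the dual viewpoint and the idea of discarding graphs with leaves and paying only for excess edges. The estimator class is that of Kunisky [5], [11], who treats hypothesis testing. The underlying mechanism is a Kesten–Stigum bound, as in labelled block models [12] and multi-frequency synchronization [13]. Our upper bound combines max-norm complexity [14] with the analysis of stationary points of robust losses, in the spirit of [15].

### B. Contribution

For square matrices with bounded entries and a known noise law, we prove the following.

1) Estimators of coordinate degree $D$ need order $r/S$ observations per row (Theorem 5). This holds for $r\ge3$ whenever $D^2rR\le n^{1/6}/2$, where $R$ measures the finest scale of the noise. No factor depending on $n$ or $D$ is lost in the sample size.
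2) Order $r/S$ observations per row suffice in polynomial time, using a sum of Student's t losses under norm constraints (Theorem 2). A single Student's t loss is within a factor of order $\log(6/S)$.
3) A single Student's t loss never needs more than the $4/3$ power of the optimal sample size per parameter, up to a constant. For low-degree estimators this exponent cannot be reduced, even at rank three (Theorem 9).

The lower bound is unconditional, but it concerns a restricted class that is widely used as a proxy for efficient computation. We do not prove it for all polynomial-time algorithms, nor do we claim that the algorithm of [1] or our own estimator has low degree.

### C. Organization and Notation

Section II states the problem. Section III analyzes the estimator, and Section IV proves the lower bounds. Section V gives the extremal example, and Section VI concludes.

Matrices and vectors are boldface, and $\mathbf x_i$ is the $i$th column of $\mathbf X$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The $\mathcal N(0,\tau)$ density is $\varphi_\tau$, and $\mathrm E[X;\mathcal A]$ means $\mathrm E[X1_{\mathcal A}]$. The letters $c,C$ denote positive universal constants that may change from line to line.

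## II. Problem Statement

### A. Data Model and Estimators

Let $1\le r\le n$, and let $\mathcal M_r$ be the set of $n\times n$ matrices with rank at most $r$ and $\|\mathbf M\|_\infty\le1$. In (1), the $\boldsymbol\Omega_{ij}$ are Bernoulli with mean $q\in(0,1]$, the $\tau_{ij}$ are copies of a variable $\tau>0$, and all variables are independent. The noise density is $\rho=\mathrm E\varphi_\tau$. We measure sample size and error by

$$\alpha\triangleq\frac{qn}{r},\qquad \mathrm{MSE}(\widehat{\mathbf M})\triangleq\sup_{\mathbf M\in\mathcal M_r}\frac{\mathrm E\|\widehat{\mathbf M}-\mathbf M\|_F^2}{n^2}.$$

For a position $e=(i,j)$, let $Z_e$ be the observed value, or the symbol $*$ if the entry is missing. An estimator has *coordinate degree at most $D$* if each of its entries has the form

$$F=\sum_{|T|\le D}F_T\big((Z_e)_{e\in T}\big),\tag{2}$$

where $T$ ranges over sets of positions and the $F_T$ are arbitrary measurable functions with second moments bounded over $\mathcal M_r$. Every polynomial of degree $D$ in bounded entrywise transforms of the data is of this form.

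### B. Robust Loss Functions

For $\nu\ge1$, define $f_\nu(x)=\log(1+x^2/\nu)$ and

$$a(\nu)=\mathrm E\frac1{\nu+\tau},\qquad b(\nu)=\mathrm E\frac1{\sqrt{\nu(\nu+\tau)}},\qquad I(\nu)=\frac{a(\nu)^2}{b(\nu)}.$$

Here $a$ controls the mean curvature of $f_\nu$, and $b$ controls the variance of its derivative. Let $\nu_k=(3/2)^k$ for $k\ge0$, and write $a_k,b_k,I_k$ for the values at $\nu_k$. For a finite nonempty index set $A$, put

$$S\triangleq\sum_{k\ge0}I_k,\qquad S_A\triangleq\sum_{k\in A}I_k,\qquad f_A\triangleq\sum_{k\in A}\frac{a_k}{b_k}f_{\nu_k}.\tag{3}$$

When $A$ is a singleton, $f_A$ is a multiple of the loss recommended in [1].

*Lemma 1:* We have $0<S\le3$, and some finite $A$ has $S_A\ge S/2$. Moreover,

$$\max_kI_k\ge\max\left\{\frac{S}{8\log(6/S)},\ \frac{a_0^{4/3}}7\right\}.$$

*Proof:* Since $a(\nu)\le b(\nu)\le1/\nu$, we have $I_k\le(2/3)^k$ and $S\le3$. The first $\lceil\log_{3/2}(6/S)\rceil\le4\log(6/S)$ terms therefore sum to at least $S/2$. It remains to prove the bound involving $a_0$.

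Let $J=\frac32\max_kI_k$. On $[\nu_k,\nu_{k+1}]$ we have $a\le a_k$ and $b\ge\frac23b_k$, so $I(\nu)\le J$ for all $\nu\ge1$. As $b(w^2)\le b_0/w$, this gives $a(w^2)\le\min\{\sqrt{Jb_0/w},\,w^{-2}\}$. Splitting the integral below at $w=4/b_0$, we get

$$\frac{b_0}{\sqrt2}\le\mathrm E\frac1{1+\sqrt\tau}\le\int_1^\infty a(w^2)\,dw\le4\sqrt J+\frac{b_0}4 .$$

Hence $J\ge b_0^2/100$. Together with $J\ge a_0^2/b_0$, this yields $J^3\ge a_0^4/100$. ■

## III. Recovery With Student's t Losses

We minimize $\mathcal J(\mathbf L)=\sum_{i,j}\boldsymbol\Omega_{ij}f_A(\widetilde{\mathbf M}_{ij}-\mathbf L_{ij})$ over

$$\mathcal C=\left\{\mathbf L=\mathbf X^T\mathbf Y:\ \mathbf X,\mathbf Y\in\mathbb R^{2n\times n},\ \|\mathbf x_i\|_2^2\le\sqrt r,\ \|\mathbf y_j\|_2^2\le\sqrt r,\ \|\mathbf L\|_\infty\le1\right\}.$$

The factor constraints say that $\mathbf L$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most $\sqrt r$, so $\mathcal C$ is convex. Every matrix in $\mathcal M_r$ has such a factorization [16], so $\mathcal M_r\subseteq\mathcal C$. Since $\mathcal J$ is nonconvex, we ask only for an approximately stationary $\widehat{\mathbf M}\in\mathcal C$:

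$$\langle\nabla\mathcal J(\widehat{\mathbf M}),\widehat{\mathbf M}-\mathbf L\rangle\le n\quad\text{for all }\mathbf L\in\mathcal C.\tag{4}$$

*Theorem 2:* For every noise law, rank and finite nonempty $A$, every estimator with values in $\mathcal C$ that satisfies (4) has $\mathrm{MSE}\le C/\sqrt{\alpha S_A}$. Such an estimator can be computed by approximately solving $\mathcal O(n^2)$ semidefinite programs.

*Proof:* Let $\phi_{ij}(\delta)=\boldsymbol\Omega_{ij}\,\delta f_A'(\delta-\mathbf N_{ij})$ for $|\delta|\le2$, and let $N$ denote one noise variable.

*1) Curvature:* Use $f_\nu'(x)=2\int_0^\infty xe^{-t(\nu+x^2)}dt$ and integrate over the Gaussian variable. This gives

$$\delta\,\mathrm Ef_\nu'(\delta-N)=2\delta^2\,\mathrm E\int_0^\infty\frac{e^{-t\nu-t\delta^2/(1+2t\tau)}}{(1+2t\tau)^{3/2}}dt\ge\mathrm E\frac{2\delta^2}{\nu+3\tau+\delta^2}\ge\frac25a(\nu)\delta^2 .$$

Thus $\mathrm E\phi_{ij}(\delta)\ge\frac25qS_A\delta^2$. Taking $\mathbf L=\mathbf M$ in (4), we obtain

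$$\tfrac25qS_A\|\widehat{\mathbf M}-\mathbf M\|_F^2\le n+V,\qquad V\triangleq\sup_{\mathbf L\in\mathcal C}\sum_{i,j}(\mathrm E\phi_{ij}-\phi_{ij})(\mathbf L_{ij}-\mathbf M_{ij}).\tag{5}$$

*2) Lipschitz constants:* We have $|f_\nu''(x)|\le2/(\nu+x^2)$ and $\nu+N^2\le9(\nu+(\delta-N)^2)$. Hence $\phi_{ij}$ has Lipschitz constant at most $\boldsymbol\Omega_{ij}\Upsilon(\mathbf N_{ij})$, where

$$\Upsilon(x)=75\sum_{k\in A}\frac{a_k}{b_k}\frac{\sqrt{1+x^2}}{\nu_k+x^2}.$$

Also,

$$\mathrm E\frac1{\nu+N^2}\le\mathrm E\min\left\{\frac1\nu,\sqrt{\frac{\pi}{2\nu\tau}}\right\}\le2b(\nu),$$

and $b_l\le(\nu_k/\nu_l)^{1/2}b_k$ for $k\le l$. With indices in $A$, it follows that

$$\mathrm E\Upsilon(N)^2\le C\sum_{k\le l}\frac{a_ka_l}{b_kb_l}\,b_l\le C\sum_{k\le l}(2/3)^{(l-k)/4}\sqrt{I_kI_l}\le CS_A .$$

*3) Fluctuation:* Let $\boldsymbol\Xi_{ij}=\epsilon_{ij}\boldsymbol\Omega_{ij}\Upsilon(\mathbf N_{ij})$ with independent random signs $\epsilon_{ij}$. Then

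$$\mathrm EV\overset{(a)}{\le}2\,\mathrm E\sup_{\mathbf L\in\mathcal C}\langle\boldsymbol\Xi,\mathbf L\rangle\overset{(b)}{\le}4\sqrt r\,\mathrm E\max_{\mathbf s,\mathbf t\in\{\pm1\}^n}\mathbf s^T\boldsymbol\Xi\mathbf t\overset{(c)}{\le}C\sqrt{rn}\,\mathrm E\|\boldsymbol\Xi\|_F\le C\sqrt{rqn^3S_A}.$$

Here (a) is symmetrization followed by the contraction principle [17]: the expected supremum of a Rademacher sum does not decrease when each coordinate function is replaced by a linear function whose slope is a Lipschitz constant for it. Step (b) is Grothendieck's inequality, whose constant is below 2. Step (c) bounds the maximum of $4^n$ conditionally sub-Gaussian variables. Now (5) gives the error bound when $\alpha S_A\ge1$. Otherwise it follows from $\mathrm{MSE}\le4$.

*4) Complexity:* Run the conditional gradient method from $\mathbf L=\mathbf 0$. At each step, find $\mathbf L'\in\mathcal C$ maximizing $\langle\nabla\mathcal J(\mathbf L),\mathbf L-\mathbf L'\rangle$ to accuracy $n/2$. If the value is below $n/2$, then (4) holds. Otherwise move to $\mathbf L+(\mathbf L'-\mathbf L)/(48n)$. Since $|f_A''|\le6$ and $\|\mathbf L'-\mathbf L\|_F\le2n$, this lowers $\mathcal J$ by at least $1/192$. Since $|f_A'|\le6$, the total decrease is at most $6n^2$. ■

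*Remark 3:* The regularizer of [1] can be used in the constrained form $\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2\le2n\sqrt r$ in place of the column constraints. Then $\langle\boldsymbol\Xi,\mathbf L\rangle$ is at most $n\sqrt r$ times the spectral norm of $\boldsymbol\Xi$. As $\Upsilon\le C$, the matrix Bernstein inequality [18] bounds the mean of that norm by $C(\sqrt{qnS_A\log2n}+\log2n)$. The same proof gives $\mathrm{MSE}\le C\sqrt{\log(2n)/(\alpha S_A)}$.

## IV. Lower Bounds

### A. Arbitrary Estimators

We begin with a standard two-point argument. Let $\mathrm{Hel}^2=\int(\sqrt{\rho(y-1)}-\sqrt{\rho(y+1)})^2dy$.

*Lemma 4:* If $\alpha\,\mathrm{Hel}^2\le1/2$, then every estimator has $\mathrm{MSE}\ge1/4$. Moreover, $\mathrm{Hel}^2\le3a_0$.

*Proof:* Divide the columns into $r$ groups of size at most $2n/r$. In each row, fill each group with one independent random sign. The resulting matrix lies in $\mathcal M_r$.

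Only the entries carrying a given sign contain information about it. Their two possible densities $P_\pm$ satisfy $\int\sqrt{P_+P_-}\ge(1-q\,\mathrm{Hel}^2/2)^{2n/r}\ge1/2$. By the Cauchy–Schwarz inequality, the Bayes squared error of the sign is

$$\int\frac{2P_+P_-}{P_++P_-}\ge\left(\int\sqrt{P_+P_-}\right)^2\ge\frac14.$$

Finally, joint convexity gives $\mathrm{Hel}^2\le2\mathrm E(1-e^{-1/(2\tau)})\le\mathrm E\min\{2,1/\tau\}\le3a_0$. ■

### B. Low-Degree Estimators

Define $R=\mathrm E[\tau^{-1/2}\mid\tau\le1]$, with $R=1$ if $\tau>1$ almost surely. Then $R\ge1$, and $R$ is finite exactly when $\rho$ is bounded. In our main result, the rank and the noise law may depend on $n$.

*Theorem 5:* There is a universal $c_0>0$ with the following property. If

$$r\ge3,\qquad D^2rR\le\tfrac12n^{1/6},\qquad\alpha\le c_0/S,$$

then every estimator of coordinate degree at most $D$, where $D\ge1$, has $\mathrm{MSE}\ge1/4$.

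The idea is to spread the signal entries uniformly over $[-1,1]$. The information in the accurate observations is then divided among many spherical harmonics. Along a path of observations, it decays at a rate set by the strongest single harmonic.

*Proof:* Let $z$ be uniform on $[-1,1]$, and let $P_d$ be the Legendre polynomials, with $P_d(1)=1$. Define

$$h_z(y)=\rho(y-z)-\tfrac12\int_{-1}^1\rho(y-z')\,dz',\qquad\gamma_d(y)=\sqrt{2d+1}\,\mathrm E_z[h_z(y)P_d(z)].$$

For functions of $y$ we use the norm

$$\|g\|^2=\int\frac{g(y)^2}{\rho(|y|+1)}\,dy,$$

and for functions of several variables we use the product weight. Set $p=\mathrm P(\tau\le1)$ and $\beta=\mathrm E[(2\pi\tau)^{-1/2};\tau>1]$. The following supporting lemma is proved in the Appendix.

*Lemma 6:* There is a universal $C_1$ such that $\Lambda=C_1S$ satisfies the following. If $p>\beta$, then $\mathrm{Hel}^2\le\Lambda$. If $p\le\beta$, then $\|\gamma_d\|^2\le\Lambda$ for all $d$, and $\|h_z\|^2\le\Lambda R$ for all $|z|\le1$.

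Take $c_0=1/(10C_1)$. If $p>\beta$, Lemma 4 finishes the proof. Assume from now on that $p\le\beta$. By Parseval's identity,

$$\sum_d\|\gamma_d\|^2=\mathrm E_z\|h_z\|^2\le\Lambda R.\tag{6}$$

*Part 1) The hard distribution.* Let $m=\lfloor r/3\rfloor\ge r/5$. Row $i$ receives $m$ points $\mathbf u_{i,1},\dots,\mathbf u_{i,m}$ on the unit sphere of $\mathbb R^3$. Column $j$ receives one such point $\mathbf v_j$ and a label $\lambda_j\in\{1,\dots,m\}$. All these latent variables are independent and uniform. Put

$$\mathbf M_{ij}=\mathbf u_{i,\lambda_j}^T\mathbf v_j .\tag{7}$$

This matrix has rank at most $3m$ and lies in $\mathcal M_r$.

We regard positions as edges of the complete bipartite graph on rows and columns. Given the latent variables at either endpoint of $e$, the entry $\mathbf M_e$ is uniform on $[-1,1]$. Thus both $\mathbf M_e$ and $h_{\mathbf M_e}(y)$ have conditional mean zero. We call this property *balance*.

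Fix a position $e_0$ and let $x=\mathbf M_{e_0}$, so that $\mathrm Ex^2=1/3$. It suffices to show that $\mathrm E(F-x)^2\ge1/4$ under (7) for every $F$ of the form (2).

*Part 2) A dual certificate.* Let $\mu$ be Lebesgue measure plus a unit mass at $*$. Given the latent variables, the $Z_e$ are independent, with $\mu$-densities $Q_e(y)=q\rho(y-\mathbf M_e)$ and $Q_e(*)=1-q$.

For an edge set $H$ and fixed $(y_e)_{e\in H}$, let $\kappa_H(y_H)$ be the joint cumulant of the bounded random variables $x$ and $Q_e(y_e)$, $e\in H$. In particular, $\kappa_\emptyset=\mathrm Ex=0$. Joint cumulants are multilinear, and those of order at least two vanish when an argument is constant. Consequently:

- $\kappa_H$ vanishes if some $y_e=*$;
- $\int\kappa_H\,d\mu(y_e)=0$ for each $e\in H$;
- on real arguments, $\kappa_H=q^{|H|}\widetilde\kappa_H$, where $\widetilde\kappa_H$ is the joint cumulant of $x$ and the $h_{\mathbf M_e}(y_e)$.

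Define

$$W=\sum_{|H|\le D}W_H,\qquad W_H=\frac{\kappa_H(Z_H)}{\prod_{e\in H}Q_e(Z_e)} .$$

Given the latent variables, $W_H$ has mean zero in each $Z_e$ with $e\in H$. The $W_H$ are therefore orthogonal. Since $Q_e(y)\ge q\rho(|y|+1)$,

$$\mathrm EW^2\le\sum_{|H|\le D}q^{|H|}\|\widetilde\kappa_H\|^2,\tag{8}$$

and we show below that this is finite. For $|T|\le D$,

$$\mathrm E[F_TW]\overset{(a)}{=}\int F_T\sum_{H\subseteq T}\kappa_H\,\mathrm E\Big[\prod_{e\in T\setminus H}Q_e\Big]d\mu^T\overset{(b)}{=}\int F_T\,\mathrm E\Big[x\prod_{e\in T}Q_e\Big]d\mu^T=\mathrm E[F_Tx].$$

Here (a) holds because terms with $H\not\subseteq T$ integrate to zero, and (b) is the moment–cumulant formula, grouped by the block containing $x$. It follows that

$$\mathrm E(F-x)^2=\mathrm EF^2-2\mathrm E[FW]+\tfrac13\ge\tfrac13-\mathrm EW^2.\tag{9}$$

*Part 3) Decay along a chain.* Consider a path with edges $e_1,\dots,e_\ell$, whose two ends may coincide. Let $\Gamma(y_1,\dots,y_\ell)$ be the expectation of $\prod_kh_{\mathbf M_{e_k}}(y_k)$ over the latent variables of its interior vertices.

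*Lemma 7:* For all values of the latent variables at the ends, $\|\Gamma\|\le mR(\Lambda/m)^{\ell/2}$.

*Proof:* For $\ell=1$ this follows from Lemma 6. Let $\ell\ge2$, and condition on the column labels. If the two neighbors of an interior row have different labels, its two edges use different points of that row, and the expectation vanishes by balance. Hence all labels on the path must agree.

If both ends are rows, there are $\ell/2$ random labels, which agree with probability $m^{1-\ell/2}$. Otherwise at least $\ell/2-1$ random labels must match a fixed one. In both cases the probability is at most $m^{1-\ell/2}$.

On this event the path consists of independent uniform points of the sphere between two fixed points $\mathbf w,\mathbf w'$. For uniform $\mathbf u$, the Funk–Hecke formula reads

$$\mathrm E\big[P_d(\mathbf w^T\mathbf u)P_{d'}(\mathbf u^T\mathbf w')\big]=1_{d=d'}\frac{P_d(\mathbf w^T\mathbf w')}{2d+1}.$$

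For fixed $y$, the expansion $h_z(y)=\sum_d\sqrt{2d+1}\,\gamma_d(y)P_d(z)$ converges in $L^2(dz)$. The conditional expectation is therefore

$$\sum_d(2d+1)^{1-\ell/2}P_d(\mathbf w^T\mathbf w')\prod_{k=1}^\ell\gamma_d(y_k).$$

Since $|P_d|\le1$, Lemma 6 and (6) bound its norm by $\sum_d\|\gamma_d\|^\ell\le R\Lambda^{\ell/2}$. Multiplying by $m^{1-\ell/2}$ proves the claim. ■

*Part 4) Bounding one cumulant.* Let $\bar H$ be the multigraph formed by $H$ and an additional marked copy of $e_0$, which represents $x$. We have

$$\widetilde\kappa_H=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{G\in\mathcal P}\mathrm{mom}(G).\tag{10}$$

The sum is over partitions of the edges of $\bar H$, and $\mathrm{mom}(G)$ is the expected product of the variables in block $G$.

By independence, $\widetilde\kappa_H=0$ if $\bar H$ is disconnected. By balance, $\mathrm{mom}(G)=0$ if $G$ has a vertex of degree one. We may thus assume that $\bar H$ is connected with minimum degree at least two. If it has $v$ vertices, its cycle space has dimension

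$$s=|H|-v+2,\qquad1\le s\le D.$$

Call a vertex a *branch vertex* if it is an endpoint of $e_0$ or has degree at least three. Summing $\deg-2$ over all vertices gives $2(s-1)$, so the number $B$ of branch vertices is at most $2s$. The set $H$ splits into chains, that is, paths with branch vertices at the ends and none in the interior. Counting interior vertices shows that the number of chains is

$$t=|H|-(v-B)=s+B-2\le3s.$$

In a nonzero term of (10), each chain lies within one block, since otherwise some block has a vertex of degree one. Each block also contains a cycle. Edge-disjoint cycles are linearly independent, so there are at most $s$ blocks.

The weight $(|\mathcal P|-1)!$ counts the orderings of the blocks with the marked block first. Each such ordered partition is determined by a map from the chains to $\{1,\dots,s\}$. The total weight of the nonzero terms is therefore at most $s^t$.

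Within each block, integrate over the interior vertices first. Different chains involve different variables $y_e$, so their norms multiply. Lemma 7, Minkowski's inequality and $|x|\le1$ now give

$$\|\widetilde\kappa_H\|^2\le(smR)^{2t}(\Lambda/m)^{|H|}.\tag{11}$$

*Part 5) Summation.* Fix $s$, $B$ and the chain lengths $\ell_1,\dots,\ell_t$. Choosing the other branch vertices, the ends of the chains and their interior vertices leaves at most

$$(2n)^{B-2}B^{2t}n^{|H|-t}\le4^s(2s)^{6s}n^{|H|-s}$$

possibilities for $H$. Put $\theta=qn\Lambda/m\le5C_1\alpha S\le1/2$. The sum of $\theta^{\ell_1+\dots+\ell_t}$ over all positive lengths is at most one, and $B$ takes at most $2^s$ values. By (8), (11) and $m\le r/3$,

$$\mathrm EW^2\le\sum_{s=1}^D\left(\frac{512\,s^{12}(mR)^6}{n}\right)^s\le\sum_{s\ge1}\left(\frac{(D^2rR)^6}{n}\right)^s\le\frac1{63}.\tag{12}$$

Substitution into (9) completes the proof of Theorem 5. ■

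*Remark 8:* Suppose that $p\le\beta$, $\alpha\le c_0/S$ and $D^2rR=o(n^{1/6})$. Then (9) and (12) give average error at least $1/3-o(1)$ under (7). This is asymptotically the error of the zero estimator.

## V. The 4/3 Power Law

We now compare these bounds with what unlimited computation achieves. For $0<p\le1/2$, consider the contaminated Gaussian law

$$\tau=\begin{cases}p^{2/3}&\text{with probability }p,\\ p^{-4/3}&\text{with probability }1-p.\end{cases}\tag{13}$$

*Theorem 9:* Let $0<\varepsilon<1$.

1) For any noise law, suppose that some estimator has $\mathrm{MSE}<1/4$ at $\alpha=\alpha_0$. Then the estimator of Theorem 2 with a suitable single Student's t loss has $\mathrm{MSE}\le\varepsilon$ whenever $\alpha\ge C\varepsilon^{-2}\alpha_0^{4/3}$.
2) Under (13), an exhaustive search has $\mathrm{MSE}\le\varepsilon$ whenever $\alpha\ge C\varepsilon^{-2}p^{-1}\log(r/(\varepsilon p))$.
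3) Under (13), if $r\ge3$, $D\ge1$, $D^2r\le\frac12p^{1/3}n^{1/6}$ and $\alpha\le cp^{-4/3}$, then every estimator of coordinate degree at most $D$ has $\mathrm{MSE}\ge1/4$.

*Proof:* For 1), Lemma 4 gives $\alpha_0>1/(6a_0)$. Apply Lemma 1 and Theorem 2.

For 2), every $\mathbf M\in\mathcal M_r$ equals $\mathbf X^T\mathbf Y$ with $\mathbf X,\mathbf Y\in[-1,1]^{r\times n}$. Indeed, choose a column basis of maximal volume and apply Cramer's rule.

Let $\sigma=p^{1/3}$ and $\eta=\varepsilon\sigma/10$. Take a grid in $[-1,1]$ with mesh at most $\eta/r$ and at most $2r/\eta+2$ points. Let $\mathcal G$ consist of the products $\mathbf L=\mathbf X^T\mathbf Y$ with factor entries in the grid and $\|\mathbf L\|_\infty\le2$. Some element of $\mathcal G$ is within $\eta$ of $\mathbf M$ in every entry, and

$$K\triangleq\log(2|\mathcal G|)\le Crn\log(r/(\varepsilon p)).$$

Let $\widehat{\mathbf M}$ maximize $\Psi(\mathbf L)=\sum_{i,j}\boldsymbol\Omega_{ij}e^{-(\widetilde{\mathbf M}_{ij}-\mathbf L_{ij})^2/(2\sigma^2)}$ over $\mathcal G$. An entry with error $\delta$ contributes $q\Phi(\delta)$ to the mean of $\Psi$, where

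$$\Phi(\delta)=\mathrm E\left[\frac{\sigma}{\sqrt{\sigma^2+\tau}}\,e^{-\delta^2/(2(\sigma^2+\tau))}\right]\le2p .$$

For $|\delta|\le3$, keeping only the narrow component in the lower bound gives

$$\frac{p\delta^2}{15}\le\frac p{\sqrt2}\big(1-e^{-\delta^2/4}\big)\le\Phi(0)-\Phi(\delta)\le\frac{p\delta^2}{\sigma^2}.$$

The summands of $\Psi(\mathbf L)$ are independent, lie in $[0,1]$, and have total variance at most $2pqn^2$. Comparing $\widehat{\mathbf M}$ with the nearby element of $\mathcal G$, and applying Bernstein's inequality with a union bound, we obtain

$$\frac{pq}{15}\,\mathrm E\|\widehat{\mathbf M}-\mathbf M\|_F^2\le\frac{pqn^2\eta^2}{\sigma^2}+2\,\mathrm E\max_{\mathcal G}|\Psi-\mathrm E\Psi|\le\frac{pqn^2\varepsilon^2}{100}+C\big(\sqrt{pqn^2K}+K\big).$$

This proves 2).

For 3), put $\bar\tau=p^{-4/3}$. Then $a(\nu)\le p/\nu+1/(\nu+\bar\tau)$ and $b(\nu)\ge(\nu(\nu+\bar\tau))^{-1/2}$. Hence

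$$I(\nu)\le\frac{3p^2\sqrt{\bar\tau}}{\nu}+2\min\left\{\frac{\sqrt\nu}{\bar\tau^{3/2}},\frac1\nu\right\}.$$

Summing over the $\nu_k$ gives $S\le Cp^{4/3}$. Since $R=p^{-1/3}$, Theorem 5 applies. ■

*Remark 10:* The gap arises because both factors are unknown. The factors in (7) have entries in $[-1,1]$. If the column factor is revealed, the search above keeps its guarantee and splits into $n$ searches over at most $(2r/\eta+2)^r$ points each. At fixed rank, this takes time polynomial in $n$, $1/p$ and $1/\varepsilon$.

## VI. Conclusion

We have bounded the room for improvement over the Student's t loss, for square matrices with bounded entries and a known Gaussian scale-mixture noise law. A sum of such losses succeeds in polynomial time with order $r/S$ observations per row, and a single one needs at most a logarithmic factor more. Under the conditions of Theorem 5, low-degree estimators need order $r/S$ as well, although exhaustive search can need far fewer. Ranks one and two, ranks comparable to $n$, and a lower bound at fixed rank for all polynomial-time algorithms are not covered by our proof.

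## Appendix
## Supplement Proof of Theorem 5

*Proof of Lemma 6:* Write $\rho=g_0+g_1$, where $g_0=\mathrm E[\varphi_\tau;\tau\le1]$ and $g_1=\mathrm E[\varphi_\tau;\tau>1]$. We repeatedly use

$$0.9y^2-9\le(y-z)^2\le1.1y^2+11\qquad(|z|\le1).\tag{14}$$

Since $a_0\ge p/2$ and $b_0\le p+\sqrt{2\pi}\beta$, we have

$$\frac{p^2}{p+\beta}\le CI_0\le CS.\tag{15}$$

*Part 1) The wide component.* Suppose that $g_1\ne0$, and let $g^*(y)=\sup_{|z|\le1}|g_1'(y-z)|$. We claim that

$$\int\frac{g^*(y)^2}{g_1(|y|+1)}\,dy\le CS.\tag{16}$$

Let $p_k=\mathrm P(\nu_k<\tau\le\nu_{k+1})$ and $\beta_k=\mathrm E[(2\pi\tau)^{-1/2};\tau>\nu_k]$, and omit indices with $p_k=0$. By (14), the $k$th range of variances contributes at most

$$Cp_k\nu_k^{-3/2}(1+|y|)e^{-0.3y^2/\nu_k}$$

to $g^*$, while $g_1(|y|+1)\ge c\beta_ke^{-0.55y^2/\nu_k}$. Therefore

$$\frac{g^*(y)}{\sqrt{g_1(|y|+1)}}\le C\sum_k\xi_k\psi_k(y),\qquad\xi_k=\frac{p_k}{\nu_k^{3/4}\sqrt{\beta_k}},\qquad\psi_k(y)=\frac{1+|y|}{\nu_k^{3/4}}e^{-y^2/(40\nu_k)}.$$

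For $k\le l$ we have $\int\psi_k\psi_l\le C(\nu_k/\nu_l)^{3/4}$. This decays geometrically in $l-k$, so the integral in (16) is at most $C\sum_k\xi_k^2$.

To compare $\xi_k^2$ with $I_k$, put $u=\mathrm P(\tau\le\nu_k)$ and $w=2\sqrt{2\pi\nu_k}\,\beta_k\ge p_k$. Then $a_k\ge2(u+p_k)/(5\nu_k)$ and $b_k\le(u+w)/\nu_k$. Thus

$$I_k\ge\frac{4(u+p_k)}{25\nu_k}\cdot\frac{u+p_k}{u+w}\ge\frac{4p_k^2}{25\nu_kw}\ge c\,\xi_k^2,$$

which proves (16).

*Part 2) The case $p>\beta$.* The squared Hellinger distance is subadditive over the two components. The component $g_0$ contributes at most $2p$, and $g_1$ contributes at most the integral in (16). By (15), $p\le CS$. Hence $\mathrm{Hel}^2\le CS$.

*Part 3) The case $p\le\beta$.* Now $\beta>0$, $p^2/\beta\le CS$, and

$$\rho(|y|+1)\ge g_1(|y|+1)\ge c\beta e^{-0.55y^2}.$$

The contribution of $g_1$ to $h_z$, and hence to each $\gamma_d$, is bounded pointwise by $2g^*$. By (16), its squared norm is at most $CS$. It remains to treat $g_0$.

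For $\tau\le1$ and $|z|\le1$, (14) gives $\int\varphi_\tau(y-z)^2e^{0.55y^2}dy\le C\tau^{-1/2}$. Since $g_0^2\le p\,\mathrm E[\varphi_\tau^2;\tau\le1]$,

$$\|g_0(\cdot-z)\|^2\le Cp^2R/\beta\le CSR.$$

By the triangle inequality, $\|h_z\|^2\le CSR$.

Finally, $\gamma_0=0$. For $d\ge1$, the function $\omega=\sqrt{2d+1}P_d$ has $\mathrm E_z\omega=0$ and $\mathrm E_z\omega^2=1$. The contribution of $g_0$ to $\gamma_d$ is thus $\mathrm E_z[\omega(z)g_0(y-z)]$. The Gaussian tail bound and (14) give

$$\mathrm E_zg_0(y-z)\le\frac p2e^{-\max\{|y|-1,0\}^2/2}\le Cpe^{-0.45y^2}.$$

Applying the Cauchy–Schwarz inequality in $z$, we conclude that

$$\big\|\mathrm E_z[\omega(z)g_0(\cdot-z)]\big\|^2\le\frac{Cp}\beta\,\mathrm E_z\left[\omega(z)^2\int g_0(y-z)e^{0.1y^2}dy\right]\le\frac{Cp^2}\beta\le CS.$$

Hence $\|\gamma_d\|^2\le CS$ for every $d$. ■
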